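# The Number of Function Values Needed for One Subgradient in Deterministic Derivative Free Convex Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract:* A discrete gradient replaces a subgradient by a vector built from $n+2$ function values. We ask how many values are needed if the replacement must have a prescribed error $\varepsilon$ for every convex function of $n$ variables with Lipschitz constant one. The methods are deterministic and adaptive, the values are exact, and the error is the distance to the Goldstein subdifferential. For all sufficiently large $n$ and all $\varepsilon\le 1/2$, we prove that the answer has the order $\min\{n\log(1/\varepsilon),\,n^2\sqrt{\log(1/\varepsilon)}\}$, up to a factor $\log n$. When $\log(1/\varepsilon)\le (n/\log n)^2$, the bounds match up to an absolute constant. When $\varepsilon\ge n^{-1/3}$, the answer is $n\log_2(1/\varepsilon)+O(n)$.

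*Keywords:* Nonsmooth convex optimization, derivative free optimization, discrete gradient, Goldstein subdifferential, oracle complexity.

## 1 Introduction

We study the problem

$$\text{find } v\in\mathbb R^n \text{ such that } \operatorname{dist}\big(v,\partial^G_\zeta f(x)\big)\le\varepsilon, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex with Lipschitz constant one, and $\partial_\zeta^G f(x)$ is the convex hull of its subgradients within distance $\zeta>0$ of $x$ [5]. Only values of $f$ are available. Our aim is to find the least number $T(n,\varepsilon)$ of exact values with which a deterministic method can solve (P) for every such function.

Problem (P) underlies the discrete gradient method [3] and its limited memory version by Karmitsa and Bagirov [7], which is intended for large $n$. Both spend $n+2$ values on each substitute for a subgradient. Their approximation statements concern one function at a time and do not give the cost of a prescribed accuracy. In the large-scale setting, the way this cost depends on $n$ and $\varepsilon$ together is the essential point.

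With randomization, accuracy costs no extra evaluations. Differences taken at a random point give any prescribed accuracy, with high probability, from $2n$ exact values [1, 12]. For deterministic methods, the oracle reductions of [6] yield approximate subgradients in polynomial time. Exact subgradients can be recovered from directional derivatives for functions of two variables [9] and for certain polyhedral subdifferentials [2].

Recent lower bounds concern other tasks. Kerger [8] proves that deterministic minimization to accuracy of order $n^{-1/2}$ takes $\Omega(n^2/\log n)$ exact values, nearly matching [14]; see [16] for randomized methods. Since $O(n)$ subgradients suffice at that accuracy, these results imply no superlinear bound for one subgradient. The exponential bound in [10] concerns stationary points of nonconvex functions. We know of no published lower bound for (P) beyond the $\Omega(n)$ given by linear functions.

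In this paper we show that, with $L=\log_2(1/\varepsilon)\ge1$ and $n$ sufficiently large,

$$c_0\min\Big\{nL,\ \frac{n^2\sqrt L}{\log n}\Big\}\ \le\ T(n,\varepsilon)\ \le\ C_0\min\big\{nL,\ n^2\sqrt L\big\}, \tag{1}$$

where $c_0,C_0>0$ are absolute constants. Thus an exact real value gives a deterministic method only a bounded number of bits of a subgradient, until nearly $n^2$ bits per coordinate are required. Beyond $n^2$ bits it pays to aggregate information from several points. For $L>(n/\log n)^2$ a gap of order at most $\log n$ remains.

Section 2 contains the definitions and the tools. In Section 3 we give two methods that together attain the upper bound. The lower bound, which is the main part of the work, is proved in Section 4, and conclusions are drawn in Section 5.

## 2 Background

We first fix the model and recall four classical facts. Then we describe the discrete gradient and a general way of answering the queries of a method.

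### 2.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B(x;r)$ and $\bar B(x;r)$ are the open and closed balls, and $\log$ has base two. Constants in $O(\cdot)$ are absolute. Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.

**Definition 2.1.** A *deterministic method* chooses each query point in $\mathbb R^n$, and finally its output, as an arbitrary function of the exact values received so far. The number $T(n,\varepsilon)$ is the least $N$ such that some deterministic method solves (P) with at most $N$ queries for every convex 1-Lipschitz function.

Replacing $f$ by $\zeta^{-1}f(x+\zeta\,\cdot)$ shows that we may take $x=0$ and $\zeta=1$.

For a convex body $D\subset\mathbb R^m$, put $\operatorname{wd}(D,z)=\max_{q\in D} z^Tq-\min_{q\in D} z^Tq$. We use the following facts; see [15] for (F1) and (F3), and [11] for (F4).

**(F1)** (John) The ellipsoid of largest volume in $D$, dilated by $m$ about its center, contains $D$. We denote its semiaxes by $\lambda_1(D)\le\dots\le\lambda_m(D)$. Consequently, if $D$ contains an ellipsoid with semiaxes $\mu_1\le\dots\le\mu_m$, then $\lambda_i(D)\ge\mu_i/m$.

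**(F2)** If $q$ is uniform on $D$ and $z\ne0$, the density of $z^Tq$ is at most $m/\operatorname{wd}(D,z)$. To see this, join a section of $D$ to a minimizer and a maximizer of $z^Tq$ and compare volumes.

**(F3)** (Urysohn) The mean of $\max_{q\in D}w^Tq$ over unit vectors $w$ is at least $(\operatorname{vol}D/\operatorname{vol}\bar B(0;1))^{1/m}$.

**(F4)** A 1-Lipschitz function on the unit sphere of $\mathbb R^m$, $m\ge4$, falls below its mean by $t$ or more with probability at most $e^{-mt^2/4}$.

### 2.2 Discrete Gradients

The discrete gradient [3, 7] takes successive coordinate differences with steps proportional to $\alpha,\alpha^2,\dots,\alpha^n$, and adjusts one coordinate to satisfy a mean value identity. The rapid decrease of the steps is meant to keep later differences from disturbing earlier ones, as in lexicographic differentiation [13]. Our methods keep this idea of nested scales, but choose the points adaptively.

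### 2.3 Cells

Suppose that a method queries distinct points $x_1,\dots,x_N$. We produce answers $a_j$ together with convex sets $P_j$ of possible slopes, called *cells*. Start with $a_1=0$ and a convex set $P_1$. At step $s\ge2$, put

$$\ell_j(p)=a_j+p^T(x_s-x_j),\qquad j<s.$$

*Select* an index $i<s$ and choose an answer $a_s$. First create $P_s$, and then trim the old cells:

$$P_s=P_i\cap\{\ell_i\ge a_s\},\qquad P_j\leftarrow P_j\cap\{\ell_j\le a_s\}\quad(j<s). \tag{2}$$

We call $P_s$ and the new $P_i$ the two *pieces* of the selected cell.

**Lemma 2.2.** *After any step, choose $p_j\in P_j$ for every $j$. Then $f(x)=\max_j\{a_j+p_j^T(x-x_j)\}$ satisfies $f(x_j)=a_j$ for every $j$, and all its subgradients lie in $\operatorname{conv}\{p_j\}$.*

**Proof.** It suffices to show that $a_j+p^T(x_l-x_j)\le a_l$ for all $j,l$ and $p\in P_j$. Trimming preserves this for the old cells. If $p\in P_s$ and $l<s$, then
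$$a_s+p^T(x_l-x_s)\le a_i+p^T(x_l-x_i)\le a_l.\qquad\square$$

## 3 Methods

In this section all balls are open subsets of $B(0;1)$ at whose centers $f$ has been evaluated. For an affine function $\varphi$, the phrase "$\varphi\le s$ on $U$" means that $\varphi(\xi)\le s$ for every subgradient $\xi$ at every point of $U$. Such statements remain true when $U$ is replaced by a smaller ball. Both methods are built from two operations.

**Lemma 3.1.** *Let $U$ be a ball and $\varphi$ a nonconstant affine function.*

*(i) (Bracketing) Given $\eta>0$, two evaluations yield numbers $s^-\le s^+$ and balls $U^-,U^0,U^+\subset U$ such that*
$$\varphi\le s^-+\eta\ \text{ on }U^-,\qquad s^--\eta\le\varphi\le s^++\eta\ \text{ on }U^0,\qquad \varphi\ge s^+-\eta\ \text{ on }U^+.$$
*Both $s^\pm$ lie in every interval that encloses $\varphi$ on $U$.*

*(ii) (Bisection) Suppose that a known interval of length at most $2\rho$ encloses $\varphi$ on $U$, and let $0<\rho'\le\rho$. Then at most $\log(\rho/\rho')+2$ evaluations yield a number $s$ in this interval and a ball in $U$ on which $|\varphi-s|\le\rho'$.*

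**Proof.** We may assume $\varphi(\xi)=u^T\xi$. Let $y$ be the center of $U$, choose $\tau>0$ with $y\pm\tau u\in U$, and put $s^\pm=\pm(f(y\pm\tau u)-f(y))/\tau$. A subgradient $\xi$ at a point within distance $r$ of $y'$ satisfies
$$f(y'')\ge f(y')+\xi^T(y''-y')-2r\quad\text{for all }y''.$$
Thus balls in $U$ of radius at most $\tau\eta/2$ about $y-\tau u$, $y$ and $y+\tau u$ have the properties in (i). The case $r=0$ gives the last assertion of (i).

For (ii), use only $y$ and $y+\tau u$. One evaluation splits the enclosing interval at $s^+$, up to $\eta$, and we keep the ball belonging to the shorter part. After $j$ steps the length is at most $2^{1-j}\rho+2\eta$. Take $\eta=\rho'/2$ and $j=\lceil\log(\rho/\rho')\rceil+1$. □

The first method works with a single ball. It finds the magnitude of each coordinate and then bisects.

```
Program BISECT
  Set U = B(0;1);
  For i = 1,...,n
    Set j = 0 and bracket ξ_i on U with η = 1/√n;
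    While s⁺ > 2^(j+1)/√n or s⁻ < −2^(j+1)/√n
      Replace U by U⁺ or U⁻, respectively;
      Set j = j + 1 and bracket ξ_i on U again;
    End While
    Replace U by U⁰;
    Bisect until |ξ_i − v_i| ≤ ε/√n on U;
  End For
  Return v;
End BISECT
```

The second method keeps a bundle of balls $U_0,\dots,U_d$ and a set of $d$ *free* coordinates. Put
$$\theta=2^{-\sqrt L}(8n+16)^{-3},\qquad \omega=\theta^2.$$
The method maintains affine functions $b_0,\dots,b_d$ of the free coordinates such that

$$\sum_l b_l=1,\qquad |b_l-\delta_{lj}|\le d\omega/n\ \text{ on }U_j, \tag{3}$$

where $\delta_{lj}$ is the Kronecker symbol. To *correct* $\varphi$ with numbers $s_0,\dots,s_d$ means to replace it by $\varphi-\sum_l s_lb_l$. As in iterative refinement for linear systems, repeated corrections try to express the next coordinate through the free ones. If this fails, that coordinate becomes free.

```
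Program AGGREGATE
  Set d = 0, U_0 = B(0;1) and b_0 = 1;
  For i = 1,...,n
    Set φ(ξ) = ξ_i and ρ = 1;
    While ρ > ε/√n and i is not free
      Bracket φ on every U_j with η = ωρ;
      If s_j⁺ − s_j⁻ ≤ θρ for all j then
        Replace every U_j by U_j⁰;
        Correct φ with the numbers s_j⁻ and set ρ = 2θρ;
      Else
        Choose j with s_j⁺ − s_j⁻ > θρ;
        Set U_(d+1) = U_j⁺ and U_j = U_j⁻;
        Bisect φ on U_0,...,U_d to accuracy ωρ and correct φ;
        Bisect φ on U_0,...,U_d to accuracy (n+2)ω²ρ and correct φ;
        Bisect until |φ − γ| ≤ ω²ρ on U_(d+1);
        Set b_(d+1) = φ/γ and b_j = b_j − b_(d+1);
        Declare i free and set d = d + 1;
      End If
    End While
    If i is not free then store φ_i = φ;
  End For
  Return v with b_l(v) = 1/(d+1) for all l
    and φ_i(v) = 0 for all stored φ_i;
End AGGREGATE
```

### 3.1 Correctness and Cost

**Theorem 3.2.** *BISECT solves (P) with at most $nL+9n+1$ evaluations.*

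**Proof.** Let $j_i$ be the last value of $j$ for coordinate $i$, and let $\xi$ be a subgradient in the final ball. Then $\|\xi-v\|\le\varepsilon$. If $j_i\ge1$, we have $|\xi_i|\ge2^{j_i-1}/\sqrt n$, so $j_i\le4^{j_i-1}\le n\xi_i^2$. Hence $\sum_i j_i\le n$.

Bisection starts from $|\xi_i|\le3\cdot2^{j_i}/\sqrt n$. Coordinate $i$ therefore costs at most $2(j_i+1)+L+j_i+4$ evaluations. One more is needed for $f(0)$. □

**Theorem 3.3.** *AGGREGATE solves (P) with $O(n^2(\sqrt L+\log n))$ evaluations.*

**Proof.** We verify (3), and that $|\varphi|\le\rho$ on all balls at the start of each pass of the inner loop. By (3), a correction with numbers of modulus at most $\rho$ changes $\varphi$ on $U_j$ by $-s_j$, up to an error $(n+1)\omega\rho$. In the first branch the new bound is therefore $\theta\rho+(n+2)\omega\rho\le2\theta\rho$.

In the second branch, the two corrections reduce the bound on $U_0,\dots,U_d$ to $(n+2)\omega\rho$ and then to $(n+2)^2\omega^2\rho$. Before them, every value of $\varphi$ on $U_{d+1}$ exceeds every value on $U_j$ by at least $(\theta-2\omega)\rho$. Both balls lie in the former $U_j$, so the corrections change these differences by at most $4(n+1)\omega\rho$. It follows that $\theta\rho/2\le\varphi\le3\rho$ on $U_{d+1}$.

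Thus $b_{d+1}$ is within $2(n+2)^2\omega^2/\theta\le\omega/n$ of one on $U_{d+1}$, and of zero on the other balls. This proves (3) for $d+1$.

At termination, choose a subgradient $\xi^j$ in each $U_j$. The matrix $X=(b_l(\xi^j))_{l,j}$ has column sums one and satisfies $\|X-I\|_\infty\le1/4$. In particular it is invertible, so $(b_0,\dots,b_d)$ maps the space of free coordinates bijectively onto the hyperplane of sum one. Each $\varphi_i$ is $\xi_i$ minus an affine function of the free coordinates. Hence $v$ is well defined.

The solution of $X\mu=(d+1)^{-1}(1,\dots,1)^T$ has sum one, and the Neumann series shows that it is positive. Therefore $\xi=\sum_j\mu_j\xi^j$ belongs to $\partial_1^Gf(0)$ and has the same free coordinates as $v$. Every stored $\varphi_i$ has modulus at most $\varepsilon/\sqrt n$ on all later balls. This gives $\|\xi-v\|\le\varepsilon$.

For each coordinate, the first branch occurs at most $\lceil\sqrt L\rceil$ times and costs $O(n)$ evaluations. The second occurs at most once and costs $O(n\log(1/\theta))$. □

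## 4 Lower Bounds

We may assume that a method makes exactly $N$ distinct queries. In each argument we construct two piecewise linear convex functions that give the same answers, while the convex hulls of *all* their subgradients are far apart. The answers are based on the largest of several quantiles, a device used by Kerger [8] for a fixed collection of unknown slopes.

### 4.1 Moderate Accuracy

**Proposition 4.1.** *If $n\ge4$ and $T(n,\varepsilon)\le N$, then*
$$\varepsilon\ge2^{-N/n}-2\sqrt{\ln(4N)/n}.$$

**Proof.** Start with $P_1=\bar B(0;1)$. At each step, compute the median of $\ell_j$ on $P_j$ with respect to volume. Answer with the largest median and select its cell. The smallest volume of a cell falls by at most a factor two, so every final cell has relative volume at least $2^{-N}$.

The support functions of the cells are 1-Lipschitz. Let $\sigma$ be the right side of the asserted inequality. By (F3), (F4) and a union bound over $2N$ events, there is a unit vector $w$ such that every cell contains points $p_j^\pm$ with $\pm w^Tp_j^\pm\ge\sigma$. Lemma 2.2 gives two 1-Lipschitz functions with the same answers. The common output has error at least $\sigma$ for one of them. □

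**Remark 4.1.** For $N=n+2$ the bound is $1/2-o(1)$. It applies to the discrete gradient with any parameters fixed in advance, and to every adaptive rule with the same budget.

This argument stops near $\varepsilon=n^{-1/2}$, because small cells need not meet a common hyperplane. To go further, we keep all slopes in a hidden affine subspace and show that the method cannot locate it.

### 4.2 An Oracle with a Hidden Subspace

From now on $n$ is sufficiently large, $N\ge n$, and $T(n,\varepsilon)\le N$. After scaling, we have a method with error at most $n^2\varepsilon$ for convex $n^2$-Lipschitz functions. Put

$$k=\lfloor n/50\rfloor,\qquad m=n-k,\qquad \Delta=\frac{N\log n}{n}+n\log N,$$

$$J=\frac{7\Delta(1+\ln 4n)}{k},\qquad r_0=2^{-7(4N+\Delta)/k}.$$

Then $m\ge49k$, $J\ge\log N$, and

$$\log(1/r_0)=O\Big(\frac Nn+\log N\Big),\qquad J=O\Big(\frac{N\log^2n}{n^2}+\log n\log N\Big). \tag{4}$$

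Fix $M=(\Theta,\beta)\in[0,1]^{k\times(m+1)}$, where $\beta$ is the last column. Write vectors of $\mathbb R^n$ as $u=(y_u,t_u)\in\mathbb R^m\times\mathbb R^k$, and define

$$\iota(q)=(q,\Theta q+\beta),\qquad \pi u=y_u+\Theta^Tt_u .$$

Thus $\pi u$ is the gradient of $q\mapsto u^T\iota(q)$.

All answers will be dyadic rationals, so only countably many query points are possible. We exclude the null set of matrices for which $\pi$ vanishes on the difference of two distinct such points.

Start with $P_1=[-1,1]^m\times\mathbb R^k$. By (2), every cell is given by at most $3N$ linear inequalities. These are determined by the answers and the selected indices, without further reference to $M$.

**Windows.** Each cell $P$ carries a ball $\bar B(c;R)\subset\mathbb R^m$, called its *window*, and a counter. Initially these are $\bar B(0;1)$ and zero. The *visible part* of the cell and its weight are

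$$D=\{q\in\bar B(c;R):\iota(q)\in P\},\qquad d\nu=(1-\|q-c\|/R)^{N^2}\,dq .$$

Up to a constant, $\nu$ on $D$ is a marginal of the uniform measure on the convex body
$$\{(q,z)\in D\times\mathbb R^{N^2}:\|z\|\le1-\|q-c\|/R\}.$$
Hence (F2) applies to the normalized weight, with $m+N^2$ in place of $m$.

**Answers.** At step $s$, the *age* $g_j\ge1$ of cell $j$ is the number of steps since it was last created or selected. Let $A_j(\alpha)$ be the level that $\ell_j\circ\iota$ exceeds on a fraction $\alpha$ of the weight of $D_j$. Select an index $i$ maximizing $A_i(1/(4g_i^2))$, and put
$$W=\operatorname{wd}(D_i,\pi(x_s-x_i)).$$
By (F2), the interval
$$\big[A_i(1/(4g_i^2)),\ A_i(1/(8g_i^2))\big]$$
has length at least $W/N^5$. Choose $a_s$ in this interval such that

$$a_s\in 2^{\lfloor\log W\rfloor-\lceil5\log N\rceil}\,\mathbb Z, \tag{5}$$

and apply (2). Both pieces inherit the window of the selected cell. They also inherit its counter, increased by the *load* $\log(16g_i^2)$ of the step.

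**Renewal.** If the counter of a piece reaches $\Delta$, it is reset to zero and that piece gets a new window. If $D'$ is its visible part in the old window, the new center is that of the John ellipsoid of $D'$, and the new radius is

$$R^+=\max\{2^{-J}R,\ \lambda_k(D')\}\le R. \tag{6}$$

Renewal does not change the cell itself. Its purpose is to keep the visible parts roughly round in most directions.

### 4.3 Shape of the Cells

**Lemma 4.2.** *There are points $\bar c_1,\dots,\bar c_k\in r_0\mathbb Z^m\cap[-2,2]^m$, depending on the whole run, with the following property. After every step, each visible part $D$, with window $\bar B(c;R)$ and $r=\lambda_{3k}(D)$, satisfies:*

*(i) $D$ meets $\bar B(c;R/2)$;*

*(ii) $r_0\le r\le R\le1$ and $\lambda_1(D)\ge r_0^k$;*

*(iii) for some $l$, $\|q-\bar c_l\|\le2^{O(J)}r$ for all $q\in D$.*

**Proof.** *One window.* Between selections, a cell keeps at least the fraction $\prod_{g\ge1}(1-1/(4g^2))\ge1/2$ of its weight. At a selection, each piece receives at least the fraction $1/(8g^2)$. Thus, within one window, the weight falls by at most a factor $2^{\Delta}\cdot32N^2\le2^{2\Delta}$.

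Let $D$ be the visible part when a window is opened, and let $D'\subset D$ be a later one in the same window. Since $c\in D$, the set $c+N^{-2}(D-c)$ lies in $D$, and the density of $\nu$ on it is at least $1/4$. Therefore

$$\operatorname{vol}D'\ge\nu(D')\ge2^{-2\Delta-2}N^{-2m}\operatorname{vol}D\ge2^{-5\Delta}\operatorname{vol}D .$$

If $D'$ missed $\bar B(c;R/2)$, its weight would be at most $2^{-N^2}\operatorname{vol}D$. Since $5\Delta<N^2$, this proves (i). By (F1), the numbers $\delta_i=\log(m\lambda_i(D)/\lambda_i(D'))$ satisfy

$$\delta_i\ge0,\qquad \sum_i\delta_i\le5\Delta+2m\log m\le7\Delta. \tag{7}$$

If $D'$ is renewed, the new visible part $D^+$ contains an ellipsoid with semiaxes $\min\{\lambda_i(D'),R^+\}$. Hence

$$\lambda_i(D^+)\ge\min\{2^{-\delta_i}\lambda_i(D),\ R^+/m\}. \tag{8}$$

For $i\le k$, (6) shows that the first term attains the minimum.

*Successive windows.* Give the initial cell an empty *lineage*. At step $s$, both pieces receive the lineage of the selected cell with $s$ appended. The ages along a lineage sum to at most $N$, so its total load is at most $4N$. It therefore contains $E\le4N/\Delta\le4n$ renewals. By (7) and (8), the product of the $k$ smallest semiaxes is always at least
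$$2^{-7\Delta(E+1)}\ge r_0^k.$$
All semiaxes are at most $R\le 1$, and (ii) follows.

We next prove that

$$R\le2^Jr. \tag{9}$$

Number the windows of the lineage $0,\dots,E$. Let $R_e$ be their radii, $D_e$ the visible parts at opening, and $\delta_{i,e}$ the numbers in (7). Put
$$y_{i,e}=\log\big(R_e/(m\lambda_i(D_e))\big).$$
Let $e_0$ be the last window whose radius was given by the second term of (6), or $e_0=0$ if there is none. Then $y_{i,e_0}\le0$ for $i\ge k$. For $e_0\le e<E$, (8) gives
$$y_{i,e+1}\le\max\{y_{i,e}+\delta_{i,e}-J,\ 0\}.$$

Suppose that $i\ge k$ and $y_{i,E}>0$. Summing from the last $e'$ with $y_{i,e'}\le0$, we obtain $\sum_{e'\le e<E}\delta_{i,e}>(E-e')J$. Consequently,
$$\sum_{e<E}\frac{\delta_{i,e}}{E-e}>J .$$
By (7), at most $7\Delta(1+\ln4n)/J=k$ indices have this property. At most $k$ further indices have $\delta_i>J$ in the current window. So fewer than $3k$ of the current semiaxes are smaller than $2^{-J}R$, which proves (9).

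*Reference points.* Any $k+1$ lineages contain at most $N$ distinct steps, whose ages sum to at most $(k+1)N$. Since $\log(16g^2)\le4+2\log n+2g/n$, their union has load $O(N\log n)$.

Mark $k$ lineages of final cells greedily, each time adding the largest possible load to the union. The increments do not increase. Hence every lineage has load $O(N\log n/k)=O(\Delta)$ outside the marked ones. Let $\bar c_l$ be the center of the last window of the $l$th marked cell, rounded to $r_0\mathbb Z^m$.

Given a cell, choose a marked lineage having the longest common initial part with its own. Let $\bar B(c^*;R^*)$ be the window of the cell selected at the last common step, or the initial window if the lineage is empty. The given cell has undergone $O(1)$ renewals since then, so $R^*\le2^{O(J)}R$ by (6).

A renewal moves the center by at most the old radius. Thus all later centers on both lineages lie within $4nR^*$ of $c^*$. Together with (9) and $r\ge r_0$, this proves (iii). □

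In particular, every cell always meets $\iota([-1,1]^m)$, whose points have norm at most $n^2-1$. By Lemma 2.2, the answers are always values of an admissible function, so the run is well defined.

### 4.4 What the Answers Reveal

We now encode the run by a *record*. Records serve only for counting and are not shown to the method.

A record begins with the points $\bar c_l$. They determine $n$ vectors in $\mathbb R^{m+1}$:
$$w_i=(e_i,0)\quad(i\le m),\qquad w_{m+l}=(\bar c_l,1)/r_0\quad(l\le k),$$
where $e_i$ are the coordinate vectors. At every stage, the record determines an ellipsoid $\mathcal E\subset\mathbb R^k$ centered at zero, and points $o_1,\dots,o_n$, such that

$$Mw_i\in o_i+\mathcal E\qquad(i=1,\dots,n). \tag{10}$$

Initially $\mathcal E$ is the unit ball, and the points $o_i$ are recorded by rounding $Mw_i$ to $k^{-1}\mathbb Z^k$. There are at most $(n/r_0)^{O(n^2)}$ such beginnings. The matrices in the unit cube that satisfy (10) have volume at most $(\operatorname{vol}\mathcal E)^m$, which is initially at most one.

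Put $\Theta_0=(o_1,\dots,o_m)$, and define the norms
$$\|t\|_{\mathcal E}=\max_{z\in\mathcal E}t^Tz,\qquad \|u\|_*=\|t_u\|_{\mathcal E}+\|y_u+\Theta_0^Tt_u\| .$$
Both are determined by the record. By (10),

$$\|\pi u\|\le n\|u\|_*,\qquad \|u\|_*\le\|\pi u\|+n\|t_u\|_{\mathcal E}. \tag{11}$$

At step $s$ the record will contain the earlier answers, and hence will determine $x_1,\dots,x_s$. Let $\mathcal U_s$ consist of their differences and the first $m$ coordinate vectors. Call a vector *sparse* if it is a linear combination of at most $5k$ members of $\mathcal U_s$. Before recording $a_s$, we refine (10) until

$$\|t_u\|_{\mathcal E}\le N^2\|\pi u\|\qquad\text{for every sparse }u. \tag{12}$$

This is a weak, one-sided analogue of the restricted isometry property [4]. The refinement is a cut of the kind used in the ellipsoid method [6].

**Lemma 4.3.** *If (12) fails, the record can be extended by an entry with at most $N^{37k}$ possible values, so that (10) holds for a new ellipsoid. The volume of the ellipsoid is multiplied by a factor in $[N^{-2},N^{-1}]$.*

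**Proof.** There is a sparse $u$ with $\|t_u\|_{\mathcal E}=1$ and $\|\pi u\|<N^{-2}$. By (11), $\|u\|_*\le2n$.

The sparse vectors lie in at most $(2N^2)^{5k}$ subspaces of dimension at most $5k$. In each, fix a net of the set $\{\|t_u\|_{\mathcal E}=1,\ \|u\|_*\le2n\}$ with mesh $1/(nN^2)$ in the norm $\|\cdot\|_*$. At most $(5N^4)^{5k}$ points are needed for each net. Record a net point $(y,t)$ within this mesh of $u$. There are at most $N^{35k}$ choices.

By (11), $\|y+\Theta^Tt\|\le2N^{-2}$. So $t^TMw_i$ is now known to within $2N^{-2}$ for every $i\le m$. Each of the other $k$ values lies in a known interval of length two. Recording them to the same accuracy takes at most $N^{2k}$ choices.

Use coordinates in which $\mathcal E$ is the unit ball and $t=e_1$. Each $Mw_i$ lies in a known translate of the product of $[-2N^{-2},2N^{-2}]$ and the unit ball of $\mathbb R^{k-1}$. This cylinder lies in the ellipsoid with one semiaxis $2\sqrt kN^{-2}$ and the others $\sqrt{k/(k-1)}$, which has the asserted volume. □

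The next lemma extends (12) to the combinations of constraints that arise from duality.

**Lemma 4.4.** *Suppose that (12) holds. Let a cell be given by inequalities $u_\kappa^Tp\le\gamma_\kappa$ with $u_\kappa\in\pm\mathcal U_s$, and let $D,r$ be as in Lemma 4.2. Let $u\in\mathcal U_s\cup\{0\}$, $\mu_\kappa\ge0$, and $v=u-\sum_\kappa\mu_\kappa u_\kappa$. If*
$$\|\pi v\|\le2W/r,\qquad \operatorname{wd}(D,\pi u)\le W,\qquad \operatorname{wd}(D,\mu_\kappa\pi u_\kappa)\le W\ \text{ for all }\kappa,$$
*then $\|t_v\|_{\mathcal E}\le4N^3W/r$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the span of the $3k$ shortest John axes of $D$. Then $\operatorname{wd}(D,z)\ge r\|z-\Pi z\|$ for every $z$.

The linear map $z\mapsto(\Pi\pi z,t_z)$ on $\mathbb R^n$ has rank at most $4k$. Apply Carathéodory's theorem to the average of the images of the vectors $\mu_\kappa u_\kappa$. We obtain coefficients $\alpha_\kappa\ge0$ with sum at most $3N$, at most $4k+1$ of them nonzero, such that $v'=u-\sum_\kappa\alpha_\kappa\mu_\kappa u_\kappa$ satisfies
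$$t_{v'}=t_v,\qquad \Pi\pi v'=\Pi\pi v.$$
The vector $v'$ is sparse, and
$$\|\pi v'\|\le2W/r+(1+3N)W/r\le4NW/r.$$
Now apply (12) to $v'$. □

Once (12) holds at step $s$, we append the *answer entry*
$$\big(i,\ l,\ \lfloor\log r\rfloor,\ \lfloor\log W\rfloor,\ a_s\big).$$
Here $i$ is the selected index, $W$ is as in (5), and $l,r$ belong to the selected cell, before it is split, as in Lemma 4.2.

**Lemma 4.5.** *At most $2^{O(J)}$ different answer entries can follow a given record.*

**Proof.** Put $u=x_s-x_i$. Lemma 4.2(ii) gives $r_0^k\|\pi u\|\le W\le2\|\pi u\|$. By (11) and (12), $\|\pi u\|$ is within a factor $N^{O(1)}$ of the known number $\|u\|_*$. Hence the first four components have $N^{O(1)}$ possibilities. Fix them, and let $M,M'$ both produce them after the given record. Primes will refer to $M'$. The selected cell $P_i=\{p:u_\kappa^Tp\le\gamma_\kappa\text{ for all }\kappa\}$ is the same for both matrices.

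Let $q^*$ maximize $u^T\iota(q)$ on $D$, and put $p^*=\iota(q^*)$. The optimality conditions give multipliers $\mu_\kappa\ge0$, supported on active constraints, such that $v=u-\sum_\kappa\mu_\kappa u_\kappa$ has $\pi v$ in the normal cone of the window at $q^*$. For $q\in D$,

$$W\ge u^T(p^*-\iota(q))=\sum_\kappa\mu_\kappa\big(\gamma_\kappa-u_\kappa^T\iota(q)\big)+(\pi v)^T(q^*-q),$$

and all terms on the right are nonnegative. Thus $\operatorname{wd}(D,\mu_\kappa\pi u_\kappa)\le W$ for each $\kappa$. Taking $q\in D\cap\bar B(c;R/2)$ gives $\|\pi v\|\le2W/R\le2W/r$. By Lemma 4.4, $\|t_v\|_{\mathcal E}\le4N^3W/r$.

The answer for $M'$ is $a_s'=\ell_i(p')$ for some $p'=\iota'(q')\in P_i$ with $q'\in D'$. By Lemma 4.2(iii), both $q'$ and $q^*$ lie within $2^{O(J)}r$ of $\bar c_l$. Write $p'=\iota(q')+(0,h)$, where
$$h=(M'-M)\Big(r_0w_{m+l}+\sum_{j\le m}(q'-\bar c_l)_j\,w_j\Big).$$
By (10), $h\in2^{O(J)}r\,\mathcal E$. Since $p'\in P_i$, we obtain

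$$u^T(p'-p^*)\le v^T(p'-p^*)=(\pi v)^T(q'-q^*)+t_v^Th\le2^{O(J)}W .$$

Also $a_s\ge\ell_i(p^*)-W$. Hence $a_s'-a_s\le2^{O(J)}W$, and the reverse bound follows by symmetry. By (5), there are only $2^{O(J)}$ possible answers. □

**Lemma 4.6.** *For some $M$, the record of the complete run contains fewer than $Q$ refinements, where*
$$Q=O\Big(\frac{n^2\log(n/r_0)+JN}{k\log N}\Big).$$

**Proof.** Consider the matrices whose records reach a $Q$th refinement, and stop those records there. Refinements and answer entries can be interleaved in at most $2^{N+Q}$ ways. By Lemmas 4.3 and 4.5, the number of stopped records is at most
$$2^{N+Q}\,(n/r_0)^{O(n^2)}\,2^{O(JN)}\,N^{37kQ}.$$
Each confines $M$ to a set of volume at most $N^{-mQ}\le N^{-49kQ}$. For a suitable integer $Q$ of the stated order, these sets have total volume less than one. Together with the excluded null set, they cannot cover the unit cube. □

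### 4.5 The Complexity Bound

**Proposition 4.7.** *If $n$ is sufficiently large, $N\ge n$ and $T(n,\varepsilon)\le N$, then*
$$L=O\Big(\log n+\frac Nn+\frac{N^2\log^2n}{n^4}\Big).$$

**Proof.** Take $M$ from Lemma 4.6. Its final ellipsoid satisfies (12) for $\mathcal U_N$. By Lemma 4.3, its volume is at least $N^{-2Q}$ times that of the unit ball. It therefore contains a vector $z$ of norm $N^{-2Q/k}$. Put $h=r_0z/(8N^3)$.

We claim that every final cell contains a point $\iota(q)+(0,h)$ with $q$ in its window. Otherwise, separation gives $\mu_\kappa\ge0$ such that

$$\sum_\kappa\mu_\kappa\big(\gamma_\kappa-u_\kappa^T\iota(q)\big)<W:=\sum_\kappa\mu_\kappa t_{u_\kappa}^Th\qquad\text{for all }q\in\bar B(c;R).$$

On $D$ every term on the left is nonnegative. Hence $W>0$ and $\operatorname{wd}(D,\mu_\kappa\pi u_\kappa)\le W$. Put $v=-\sum_\kappa\mu_\kappa u_\kappa$. The left side has gradient $\pi v$ and is nonnegative at a point of $\bar B(c;R/2)$, so $\|\pi v\|\le2W/R$. Lemma 4.4 with $u=0$ now gives
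$$W\le\frac{r_0}{8N^3}\|t_v\|_{\mathcal E}\le\frac W2,$$
a contradiction. The same argument applies to $-h$.

By Lemma 2.2, there are two convex $n^2$-Lipschitz functions with the same answers, whose subgradients lie in the affine subspaces $\iota(\mathbb R^m)\pm(0,h)$. Since $1+\|\Theta\|^2\le n^2$, these subspaces are at distance at least $2\|h\|/n$. The method returns the same vector for both functions. Therefore $n^2\varepsilon\ge\|h\|/n$, and

$$L=O\Big(\log N+\log\frac1{r_0}+\frac{Q\log N}{k}\Big)=O\Big(\log N+\log\frac1{r_0}+\frac{JN}{n^2}\Big).$$

It remains to insert (4) and use $\log N\le\log n+N/n$ and $\log n\log N=O(n+N/n^2)$. The last estimate follows by considering $N\le n^4$ and $N>n^4$ separately. □

**Theorem 4.8.** *There are absolute constants $c_0,C_0,n_0>0$ such that (1) holds for all $n\ge n_0$ and $0<\varepsilon\le1/2$. In particular, $T(n,\varepsilon)=\Theta(nL)$ when $L\le(n/\log n)^2$. If $n^{-1/3}\le\varepsilon\le1/2$, then*
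$$n(L-1/2)\le T(n,\varepsilon)\le nL+9n+1 .$$

**Proof.** The upper bounds follow from Theorem 3.2 and, for $L\ge n^2$, from Theorem 3.3.

Suppose that $\varepsilon\ge n^{-1/3}$ and $T(n,\varepsilon)\le nL$. Apply Proposition 4.1 with $N=T(n,\varepsilon)$. Its last term is $o(\varepsilon)$, so $2^{-N/n}\le\sqrt2\,\varepsilon$ for large $n$. This proves the last assertion. By monotonicity in $\varepsilon$, it also gives
$$T(n,\varepsilon)\ge\frac n2\min\Big\{L,\ \frac{\log n}3\Big\}\qquad\text{for all }\varepsilon\le1/2.$$

This is the required lower bound when $L\le C\log n$, for any fixed $C$. If $L>C\log n$ and $C$ is large enough, apply Proposition 4.7 with $N=T(n,\varepsilon)\ge n$ and absorb the term $\log n$. Then $N=\Omega(nL)$ or $N=\Omega(n^2\sqrt L/\log n)$. □

## 5 Conclusions

We have determined, in every sufficiently large dimension, the number of exact values that a deterministic method needs to approximate one Goldstein subgradient of a convex Lipschitz function, up to a factor $\log n$. Coordinatewise bisection is optimal up to a constant for $\log(1/\varepsilon)\le(n/\log n)^2$. The lower bounds hold for piecewise linear functions, even if any convex combination of subgradients from anywhere in $\mathbb R^n$ is accepted.

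Consequently, no deterministic substitute for the discrete gradient that uses $O(n)$ values can have a worst-case error tending to zero. Randomized differences have no such limitation.

The two methods use extremely small steps and are meant to establish the complexity in exact arithmetic; we make no claim about their numerical stability. Whether the remaining factor $\log n$ can be removed is left open.
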